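# The Critical Code Length of Online Hashing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The length of a hash code is usually chosen by weighing storage against expressive power. This work shows that the length also decides how hard the hash function is to learn online. We consider streams of labelled pairs on which some $r$-bit linear hash function has zero similarity loss and margin $\gamma$. We count the rounds in which an $r$-bit learner has loss above a small fixed fraction of $r$. The optimal count is $\exp(\Theta(r/\gamma^2))$ while $r$ is below a constant multiple of $1/\gamma^2$. Above another constant multiple it falls to $\Theta(1/\gamma^2)$, the order of the Perceptron bound. The worst case over all code lengths is therefore $\exp(\Theta(1/\gamma^4))$. Furthermore, keeping multiple models does not remove this peak, and under the Exponential Time Hypothesis the running time of batch training has the same peak.

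## 1 Introduction

A hash function maps data points to short binary codes, so that similar points can be retrieved by Hamming distance. Huang, Yang and Zheng [1] proposed to learn such a function from a stream of pairs labelled similar or dissimilar. Their method, Online Hashing (OH), infers zero-loss codes for each pair and moves a projection matrix towards them. They also introduced a multi-model version and bounded the cumulative similarity loss.

This analysis leaves two matters open.

- First, the comparator in the bound is charged against codes that the algorithm itself has inferred. A perfect hash function can therefore be a poor comparator, and OH can in fact have linear loss when a perfect hash function exists.
- Second, the role of the code length is unclear. A longer target has more hyperplanes to be found, but a longer hypothesis has more room to hedge between candidates.

We ask: *which code lengths make a hash function hard to learn online?* Let $M_\varepsilon(r,\gamma)$ be the optimal number of rounds with loss above $\varepsilon r$, when the target has margin $\gamma$ and both target and learner have $r$ bits. For every sufficiently small fixed $\varepsilon>0$, we prove

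$$
M_\varepsilon(r,\gamma)=
\begin{cases}
\exp\big(\Theta(r/\gamma^2)\big), & r\le c/\gamma^2,\\[2pt]
\Theta(1/\gamma^2), & r\ge c'/\gamma^2,
\end{cases}
$$

where $c,c'$ are constants. Adding bits first makes learning exponentially harder, and then makes it as easy as learning one hyperplane.

Our contributions are:

1. A lower bound for short codes. A family of dissimilar pairs forces the learner to assign its columns almost one-to-one to the bits of the target. It then has to search a tree of depth $\Theta(1/\gamma^2)$ and degree $2^{\Theta(r)}$.
2. Two learners that give the matching upper bounds, independently of the dimension.
3. The corresponding results for batch training time and for multi-model hashing.

Sec. 2 reviews earlier work. Sec. 3 gives the model and the learners, and Sec. 4 constructs the hard pairs. Sec. 5 proves the bounds on mistakes and running time, Sec. 6 treats multiple models, and Sec. 7 concludes.

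## 2 Related Work

OH combines structured prediction for hashing [2] with passive-aggressive updates [3]. Several later methods fix target codes from class labels, which reduces each bit to binary classification [4], [5]. Mistake bounds such as the one in [5] are relative to those codes. I know of no published bound for hashing from pairwise labels that determines the dependence on the code length.

Much more is known when the predictor is unrestricted. Gentile, Herbster and Pasteris [6] reduce same-class prediction to online classification. Daniely, Mehalel and Mossel [7] learn bounded-depth sign networks with margins, making a number of mistakes polynomial in the inverse margin. These predictors aggregate many experts and are not $r$-bit hash functions, so they do not provide codes for an index.

The closest work is that of Hanneke, Livni and Moran [8]. They bound the cost of online learning with restricted hypotheses in terms of the Littlestone dimension and the dual Helly number. They also show that votes of size proportional to the dual VC dimension are nearly optimal. Our long-code bound is in the spirit of the second result. It needs a separate proof, because halfspaces have infinite Littlestone dimension and the margin restricts only the stream. Our lower bound uses Angluin's principle that a counterexample should eliminate few targets [9], which also underlies the dual Helly number. The main new work is the construction of such counterexamples for hash functions, with the correct exponent.

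For batch learning, Diakonikolas, Kane and Manurangsi [10] show that proper agnostic learning of one halfspace with a margin needs time $2^{(1/\gamma)^{2-o(1)}}$ under the Exponential Time Hypothesis (ETH). For hash functions we obtain the tight exponent $\Theta(1/\gamma^4)$, on noise-free data.

Several techniques are borrowed. Calibration is a dictatorship test in the sense of long-code testing [11], and the search tree resembles the selection formulas of [12]. The long-code learner uses entropy projection [13] and Gaussian smoothing of margins [14]. The short-code learner uses the Perceptron argument [15].

## 3 Online Modelling

### 3.1 Formulation

An *example* is a triple $P=(x,y,s)$, where $x,y$ lie in the unit ball of $\mathbb R^d$. The label is $s=1$ for a similar pair and $s=-1$ for a dissimilar pair. A matrix $W=[w_1,\dots,w_r]$ gives $x$ the code $\operatorname{sgn}(W^{T}x)$, with $\operatorname{sgn}(0)=1$. A column *separates* a pair if it gives the two points different bits. Let $D_W(x,y)$ be the number of separating columns. The similarity loss of [1] is

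$$
R(W,P)=
\begin{cases}
\max\{0,\,D_W(x,y)-\alpha\}, & s=1,\\
\max\{0,\,\beta r-D_W(x,y)\}, & s=-1.
\end{cases}
$$

Here $\beta\in(0,1)$ is fixed, and $\alpha$ is any integer with $0\le\alpha<\beta r$.

A matrix $U=[u_1,\dots,u_r]$ *realizes* $P$ with margin $\gamma$ if $R(U,P)=0$ and

$$\|u_k\|\le1,\qquad |u_k\cdot x|\ge\gamma,\qquad |u_k\cdot y|\ge\gamma\qquad\text{for all }k.$$

A stream or set of examples is *$\gamma$-realizable* if a single $U$ realizes all its members with margin $\gamma$.

In round $t$ the learner chooses $W^t\in\mathbb R^{d\times r}$ and then receives $P^t$. The round is an *$\varepsilon$-mistake* if $R(W^t,P^t)>\varepsilon r$. We define $M_\varepsilon(r,\gamma)$ as the least $M$ such that, in every dimension, some deterministic learner makes at most $M$ $\varepsilon$-mistakes on every $\gamma$-realizable stream.

### 3.2 Why Greedy Code Inference Fails

Let $\alpha=0$, the default in [1]. OH starts from a standard Gaussian matrix. On a similar pair it replaces each separating column $w$ by $w-2\tau^t\operatorname{sgn}(w\cdot z)z$. Here $z$ is the point of the pair with smaller $|w\cdot z|$, and $0\le\tau^t\le C$ for a parameter $C$.

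**Proposition 1.** *There is an i.i.d. stream in $\mathbb R^3$, realizable with margin $1/\sqrt3$, on which OH has expected loss at least $c_Cr$ in every round. The constant $c_C>0$ depends only on $C$.*

*Proof.* Draw uniformly from the four similar pairs $\pm(e_1,e_2)$ and $\pm(e_1,e_3)$. They are realized by $r$ copies of $(1,1,1)/\sqrt3$.

Call a column $(a,b,b')$ *trapped* if both $b$ and $-b'$ exceed $\max\{|a|,2C\}$. A Gaussian column is trapped with positive probability. An update of a trapped column changes only $a$, and leaves its absolute value at most $\max\{|a|,2C\}$. The column therefore stays trapped, and it always separates exactly two of the four pairs. ∎

The arXiv version of [1] argues for bounded loss by choosing a comparator whose signed losses $\ell^t_U$ sum to zero. However, the proof of its Theorem 2 replaces $\tau^t\ell_U^t$ by $C\ell_U^t$, which requires $\ell_U^t\ge0$.

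### 3.3 Two Learners

The first learner keeps every choice of which bits to flip. Let $p=\lfloor\varepsilon r\rfloor+1$.

> **Algorithm 1 (backtracking).** Keep a first-in first-out queue, initially containing the zero matrix, and play its head $W$. After an $\varepsilon$-mistake on $(x,y,s)$, remove $W$ and append all its children. A child is formed by choosing $p$ columns $k$, choosing $z_k\in\{x,y\}$ for each of them, and replacing $w_k$ by $w_k-\operatorname{sgn}(w_k\cdot z_k)z_k$.

The second learner keeps a distribution over columns. Define the signed confidence of a column by

$$
m_P(w)=\Big|w\cdot\frac{x+sy}{2}\Big|-\Big|w\cdot\frac{x-sy}{2}\Big|
=s\operatorname{sgn}(w\cdot x)\operatorname{sgn}(w\cdot y)\min\{|w\cdot x|,|w\cdot y|\}. \tag{1}
$$

Let $F_P(W)$ be the fraction of columns with $m_P(w_k)>0$. Put $\theta_P=1-\alpha/r$ for similar pairs and $\theta_P=\beta$ for dissimilar pairs. Then

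$$R(W,P)\le r\max\{0,\theta_P-F_P(W)\}. \tag{2}$$

If $U$ realizes $P$ with margin $\gamma$, then $m_P(u_k)\ge\gamma$ for at least a $\theta_P$ fraction of the columns.

Let $\mathcal N$ be the standard Gaussian measure on $\mathbb R^d$. Put $\tau=\sqrt{2\ln(16/\varepsilon)}$ and $E_P=\{w:m_P(w)\ge2\tau\}$.

> **Algorithm 2 (entropy projection).** Let $\rho$ minimize $\mathrm{KL}(\rho\|\mathcal N)$ subject to $\rho(E_P)\ge\theta_P-\varepsilon/4$ for every past $\varepsilon$-mistake $P$. Play a matrix $W$, chosen by any fixed rule, such that
> $$F_P(W)\ge\rho(E_P)-\varepsilon/2\quad\text{for every possible example }P. \tag{3}$$

Sec. 5 shows that $\rho$ and $W$ exist when the code is long enough.

## 4 Calibration Pairs and Code Inference

The loss is convex in the empirical distribution of the columns, so a learner can hedge by mixing columns from many candidate targets. This section constructs pairs that leave no room for such mixing. **All pairs in this section are labelled dissimilar.**

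### 4.1 Construction

Set $n_0=\lceil2/(1-\beta)\rceil+2$ and $\delta=1/(100n_0)$. Let $\eta>0$ be sufficiently small in terms of $\beta$, and put

$$\kappa=(1-\beta)\eta^{3/2}/24,\qquad Q=\lceil5/(\kappa\eta)\rceil.$$

Assume $r\ge r_0$, where $r_0$ is sufficiently large in terms of these constants.

The constant in $O(\eta r)$ always depends on $\beta$ alone, and not on $\eta$. A statement holds for *almost all* indices if it fails for $O(\eta r)$ of them. The exceptional set may depend on the statement.

Write $[r]=\{1,\dots,r\}$, and let

$$B=\lceil\beta r\rceil,\qquad A=[r]\setminus[B],\qquad \Delta=\lfloor\min\{\beta,1-\beta\}\,r/20\rfloor.$$

Greedily choose words $\chi_0=0,\chi_1,\dots,\chi_q\in\{0,1\}^r$, supported on $A$, with pairwise Hamming distances at least $|A|/4\ge3\Delta$. By Hoeffding's inequality, a ball of radius $|A|/4$ contains at most an $e^{-|A|/8}$ fraction of $\{0,1\}^A$. Hence $q\ge e^{(1-\beta)r/10}$.

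Let $V$ be a finite set of variables. We work in $\mathbb R^r\oplus\mathbb R^V$, with orthonormal basis $(e_k)_{k\in[r]}$, $(f_v)_{v\in V}$. Define

$$z(\zeta)=r^{-1/2}\sum_k\zeta_ke_k\quad(\zeta\in\mathbb R^r),\qquad o=z(1,\dots,1).$$

An *assignment* $a:V\to\{0,\dots,q\}$ determines a matrix $U^a$ with columns

$$u_k^a=\sqrt r\,e_k+\sum_v\chi_{a(v)}(k)f_v.$$

Thus $u_k^a\cdot z(\zeta)=\zeta_k$, $u_k^a\cdot o=1$, and $u_k^a\cdot f_v=\chi_{a(v)}(k)$.

A *probe* is a vector $\xi=z(\zeta)+\sum_v\mu_vf_v$, where $\zeta$ and $\mu$ are integer vectors with $\|\zeta\|_\infty\le Q+1$ and $\|\mu\|_1\le4$. For $\lambda\in\{\delta,3/4,1+\delta\}$, define the pairs

$$
\operatorname{In}(\xi,\lambda)=\tfrac1{2Q}(\xi+\lambda o,\ \xi-\lambda o),\qquad
\operatorname{Out}(\xi,\lambda)=\tfrac1{2Q}(\lambda o+\xi,\ \lambda o-\xi).
$$

Their points lie in the unit ball. The column $u_k^a$ separates the first pair exactly when $|u_k^a\cdot\xi|<\lambda$, and the second exactly when $|u_k^a\cdot\xi|>\lambda$. A pair is *valid* for $a$ if at least $B$ columns of $U^a$ separate it.

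Suppose that $a$ has at most $n$ nonzero values, where $n\ge r$. Then $\|u_k^a\|^2\le2n$. Moreover, $u_k^a\cdot\xi$ is an integer, while $\lambda$ is at distance at least $\delta$ from the integers. With $c_1=\delta/(3Q)$, it follows that

$$U^a/\sqrt{2n}\ \text{ realizes every pair valid for }a\text{ with margin }c_1/\sqrt n. \tag{4}$$

A *calibration pair* is an In or Out pair that is valid for all assignments and whose probe involves at most one $f_v$. An $r$-column matrix $W$ is *calibrated* if its loss on every calibration pair is at most $\eta r$.

For a column with $w_j\cdot o\ne0$, define the linear functional $\phi_j(\xi)=(w_j\cdot\xi)/(w_j\cdot o)$. Every assertion about $\phi_j$ includes the assertion that it is defined. We use two immediate facts:

- If $w_j$ separates $\operatorname{In}(\xi,\lambda)$, then $|\phi_j(\xi)|\le\lambda$.
- If $|\phi_j(\xi)|<\lambda$, then $w_j$ does not separate $\operatorname{Out}(\xi,\lambda)$.

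### 4.2 Rigidity

**Lemma 2.** *The columns of a calibrated matrix can be reordered so that the following hold.*

*(i) For each $Z\subseteq[r]$, almost all $j$ satisfy $|\phi_j(z(1_Z))-1_Z(j)|\le1/50$.*

*(ii) For each $v\in V$, almost all $j$ satisfy $-\delta\le\phi_j(f_v)\le1+\delta$, and almost all $j\notin A$ satisfy $|\phi_j(f_v)|\le2\delta$.*

*Proof.* Write $\phi_j(z(\zeta))=\sum_kb_{jk}\zeta_k$, so that $\sum_kb_{jk}=1$. Call $k$ *heavy* for $j$ if $|b_{jk}|\ge\kappa$. Since $(4/\kappa+1)/Q\le\eta$, we have:

(H) If $k$ is heavy for $j$ and $\zeta_k$ is uniform on $[Q]$, then $b_{jk}\zeta_k$ lies in any fixed interval of length at most $4$ with probability at most $\eta$.

*Step 1: almost every column has exactly one heavy index.* Put $\bar\beta=\beta+\eta$. Let $X_1,\dots,X_r$ be independent, each equal to $0$ with probability $\bar\beta$ and otherwise uniform on $[Q]$. With probability at least $1-e^{-2\eta^2r}\ge1-\eta$, the vector $X$ has at least $B$ zeros. In that case $\operatorname{In}(z(X),\delta)$ is a calibration pair. If $p_j$ is the probability that $w_j$ separates this random pair, then

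$$\sum_jp_j\ge(1-\eta)(\beta-\eta)r\ge(\beta-2\eta)r. \tag{5}$$

If $\phi_j$ is undefined, then $p_j=0$. By (H), a column with one heavy index has $p_j\le\bar\beta+\eta$, and a column with at least two has $p_j\le\bar\beta^2+\eta$.

Suppose that $j$ has no heavy index. The sum $\sum_kb_{jk}X_k$ has mean

$$\nu=(1-\bar\beta)(Q+1)/2\ge(1-\beta)Q/4\ge2\delta.$$

Let $\varsigma$ be its standard deviation. If $\varsigma\le\sqrt\eta\,\nu/2$, Chebyshev's inequality gives $p_j\le\eta$. Otherwise we use the Berry–Esseen theorem. The centred summands are bounded by $\kappa Q$, so the distribution function of the sum is within $\kappa Q/\varsigma$ of that of $N(\nu,\varsigma^2)$. Therefore

$$p_j\le\frac{1+2\kappa Q}{\varsigma}\le\frac{8(1/Q+2\kappa)}{(1-\beta)\sqrt\eta}\le\eta.$$

Let $J$ be the set of columns with exactly one heavy index, and denote that index by $\pi(j)$. Combining these estimates with (5) gives

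$$(\beta-2\eta)r\le(\beta+2\eta)r-\bar\beta(1-\bar\beta)(r-|J|).$$

Hence $r-|J|=O(\eta r)$.

*Step 2: $\pi$ is almost a bijection.* Let $\xi$ be $0$, $f_v$, $2f_v-o$, or $z(1_I)$ for some $I\subseteq[r]$. Suppose that $S\subseteq[r]$ and $h\in\{0,1\}$ satisfy

$$|u_k^a\cdot\xi|\le h\quad\text{for all }k\in S\text{ and all assignments }a. \tag{6}$$

First take $|S|=B$. Let $Y$ vanish on $S$ and have independent uniform entries from $[Q]$ elsewhere. Then $\operatorname{In}(\xi+z(Y),h+\delta)$ is always a calibration pair. By (H), a column $j\in J$ with $\pi(j)\notin S$ separates it with probability at most $\eta$. Consequently,

$$\sum_{j\in\pi^{-1}(S)}\Pr\big[\,|\phi_j(\xi+z(Y))|\le h+\delta\,\big]\ge B-O(\eta r). \tag{7}$$

Taking $\xi=0$ shows that $|\pi^{-1}(S)|\ge B-O(\eta r)$ for every $S$ of size $B$.

Apply this to a set $S$ of $B$ indices with the fewest preimages. If some index of $S$ had at least two preimages, so would every index outside $S$. We would then have $|\pi^{-1}(S)|\le B-(r-B)$, which is impossible for small $\eta$. So each index of $S$ has at most one preimage, and only $O(\eta r)$ of them have none. This number is less than $B$, so $S$ contains every index without a preimage.

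Thus $\pi$ misses only $O(\eta r)$ indices. Choose one preimage of each remaining index, and reorder the columns so that $\pi(j)=j$ for almost all $j$.

*Step 3: each column obeys the bounds of its own coordinate.* Now $\pi^{-1}(S)$ and $S$ differ in $O(\eta r)$ elements, for every $S$. The probability in (7) therefore exceeds $1/2$ for almost all $j\in S$. The same holds with $\xi=0$ and $h=0$. For almost all $j\in S$, some value of $Y$ then lies in both events, and subtraction gives

$$|\phi_j(\xi)|\le h+2\delta. \tag{8}$$

Any larger set is a union of at most $\lceil1/\beta\rceil$ sets of size $B$. So (6) implies (8) for almost all $j\in S$ whenever $|S|\ge B$.

Part (ii) follows by taking $(\xi,h,S)=(2f_v-o,1,[r])$ and $(f_v,0,[B])$.

For part (i), partition $[r]$ into at most $n_0$ blocks of size at most $r-B$, each contained in $Z$ or disjoint from it. For each block $I$, (8) gives $|\phi_j(z(1_I))|\le2\delta$ for almost all $j\notin I$. If $j\notin Z$, sum over the blocks inside $Z$. If $j\in Z$, sum over the blocks outside $Z$ and use $\phi_j(o)=1$. In both cases the error is at most $2n_0\delta=1/50$. ∎

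### 4.3 Inferring an Assignment from a Hash Function

For distinct $v,v'\in V$ and symbols $\sigma,\sigma'\in\{0,\dots,q\}$, define

$$\operatorname{Ban}(v,\sigma;v',\sigma')=\operatorname{Out}\Big(f_v+2f_{v'}+z\big(1_{[B-3\Delta]}-\chi_\sigma-2\chi_{\sigma'}\big),\ \tfrac34\Big).$$

**Lemma 3.** *(i) This pair is valid for every $a$ with $(a(v),a(v'))\ne(\sigma,\sigma')$.*

*(ii) For every calibrated $W$ there is an assignment $\hat a$ such that, for all distinct $v,v'$, the loss of $W$ on $\operatorname{Ban}(v,\hat a(v);v',\hat a(v'))$ exceeds $\eta r$.*

*Proof.* (i) The inner product of the probe with $u_k^a$ equals $1$ for $k\le B-3\Delta$. For $k\in A$ it equals

$$(\chi_{a(v)}-\chi_\sigma)(k)+2(\chi_{a(v')}-\chi_{\sigma'})(k).$$

This is nonzero whenever either difference is nonzero, which happens for at least $3\Delta$ indices.

(ii) Reorder the columns as in Lemma 2, and fix $v$. For $j\in A$, let $\zeta_j$ be an element of $\{0,\dots,4\}$ nearest to $4\phi_j(f_v)$. Put $\zeta_j=0$ if $j\notin A$ or $\phi_j$ is undefined. By Lemma 2(ii),

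$$|4\phi_j(f_v)-\zeta_j|\le1/2\quad\text{for almost all }j. \tag{9}$$

Consider the probe $\xi=4f_v+z(1_{[B-\Delta]}-\zeta)$. Since $\zeta$ is a sum of four indicator vectors, Lemma 2(i) gives

$$|\phi_j(\xi)|\le1/2+5/50<3/4\quad\text{for almost all }j>B-\Delta.$$

So at most $B-\Delta+O(\eta r)$ columns separate $\operatorname{Out}(\xi,3/4)$. For small $\eta$, the loss of $W$ on this pair exceeds $\eta r$.

Since $W$ is calibrated, the pair must be invalid for some assignment $a$. This means that $4\chi_{a(v)}$ and $\zeta$ differ in fewer than $\Delta$ positions. Define $\hat a(v)=a(v)$. By (9),

$$|\phi_j(f_v)-\chi_{\hat a(v)}(j)|\le1/8\quad\text{for all but }\Delta+O(\eta r)\text{ indices }j.$$

Do this for every $v$, and let $\xi'$ be the probe of $\operatorname{Ban}(v,\hat a(v);v',\hat a(v'))$. The last display and Lemma 2(i) give $|\phi_j(\xi')|\le3/8+4/50<3/4$ for all but $2\Delta+O(\eta r)$ of the indices $j>B-3\Delta$. Again at most $B-\Delta+O(\eta r)$ columns separate the pair, so the loss exceeds $\eta r$. ∎

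From now on $\eta$ is fixed, so that $Q$, $r_0$ and $c_1$ depend only on $\beta$.

## 5 Analysis

### 5.1 Bounds on the Number of Mistakes

We analyse the two learners and then prove the main theorem.

**Lemma 4.** *For every $r$ and $0\le\varepsilon<1$, Algorithm 1 makes at most $2(2er/p)^{r/\gamma^2}$ $\varepsilon$-mistakes on a $\gamma$-realizable stream.*

*Proof.* Let $U$ realize the stream. Call the initial matrix *sound*. Call a child of a sound matrix sound if each of its $p$ choices satisfies $\operatorname{sgn}(w_k\cdot z_k)\ne\operatorname{sgn}(u_k\cdot z_k)$.

At an $\varepsilon$-mistake we have $|D_W-D_U|>\varepsilon r$. So at least $p$ columns of $W$ disagree with the corresponding column of $U$ on $x$ or on $y$. Every sound matrix that is removed therefore has a sound child, and the queue always contains a sound matrix.

A sound step increases $\langle U,W\rangle$ by at least $p\gamma$ and increases $\|W\|_F^2$ by at most $p$. A sound matrix at depth $L$ thus satisfies $Lp\gamma\le\sqrt r\sqrt{Lp}$, that is, $L\le r/(p\gamma^2)$. The queue is ordered by depth, so no deeper matrix is played. Each matrix has $b=2^p\binom rp\le(2er/p)^p$ children, and at most $2b^{r/(p\gamma^2)}$ matrices lie within this depth. ∎

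Taking $\varepsilon=0$ bounds the cumulative similarity loss by $2r(2er)^{r/\gamma^2}$, whatever the length of the stream.

Next let $\psi(t)=\min\{1,\max\{0,t\}\}$.

**Lemma 5.** *(i) If $w,w_1,\dots,w_r$ are i.i.d. with $\mathbb E\|w\|^2\le\Lambda^2$, then*

$$\mathbb E\sup_P\Big[\mathbb E\,\psi(m_P(w))-\frac1r\sum_k\psi(m_P(w_k))\Big]\le\frac{4\Lambda}{\sqrt r}.$$

*(ii) If $P,P_1,\dots,P_r$ are i.i.d. examples, then*

$$\mathbb E\sup_{\|w\|\le\Lambda}\Big[\frac1r\sum_k\psi(m_{P_k}(w))-\mathbb E\,\psi(m_P(w))\Big]\le\frac{4\Lambda}{\sqrt r}.$$

*Proof.* Let $\epsilon_k$ be independent uniform signs. The contraction principle [16] states that $\mathbb E\sup_{t\in T}\sum_k\epsilon_k\varphi(t_k)\le\mathbb E\sup_{t\in T}\sum_k\epsilon_kt_k$ for bounded $T\subseteq\mathbb R^r$ and $1$-Lipschitz $\varphi$ with $\varphi(0)=0$.

For (i), symmetrization bounds the left side by $\frac2r\mathbb E\sup_P\sum_k\epsilon_k\psi(m_P(w_k))$. Remove $\psi$ by contraction and split $m_P$ into the two terms in (1). Remove each absolute value by contraction again. The vectors $(x\pm sy)/2$ lie in the unit ball, so the result is at most $\frac4r\mathbb E\|\sum_k\epsilon_kw_k\|\le4\Lambda/\sqrt r$.

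The same steps prove (ii), ending with $\mathbb E\|\sum_k\epsilon_k(x_k\pm s_ky_k)/2\|\le\sqrt r$. ∎

**Lemma 6.** *Let $0<\varepsilon<1$ and $r\ge(48/\varepsilon\gamma)^2$. On a $\gamma$-realizable stream, Algorithm 2 is well defined and makes at most $72\ln(16/\varepsilon)/(\varepsilon\gamma)^2$ $\varepsilon$-mistakes.*

*Proof.* We use two published facts.

- (Csiszár [17].) Consider a convex set of probability measures that is closed in total variation and on which $\mathrm{KL}(\cdot\|\mathcal N)$ is somewhere finite. It has a minimizer $\rho$, and each member $\rho'$ satisfies $\mathrm{KL}(\rho'\|\mathcal N)\ge\mathrm{KL}(\rho'\|\rho)+\mathrm{KL}(\rho\|\mathcal N)$.
- (Talagrand [18].) There is a coupling of $\omega\sim\rho$ and $g\sim\mathcal N$ with $\mathbb E\|\omega-g\|^2\le2\,\mathrm{KL}(\rho\|\mathcal N)$.

By (1), $|m_P(w+g)-m_P(w)|\le\max\{|g\cdot x|,|g\cdot y|\}$ for all $w$. For $g\sim\mathcal N$, the right side exceeds $\tau$ with probability at most $4e^{-\tau^2/2}=\varepsilon/4$.

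Let $U$ realize the stream. Let $\rho^*$ be the law of $3\tau u_k/\gamma+g$, where $k$ is uniform on $[r]$ and $g\sim\mathcal N$ is independent of $k$. Then $\rho^*(E_P)\ge\theta_P-\varepsilon/4$ for every example in the stream. By convexity, $\mathrm{KL}(\rho^*\|\mathcal N)\le K:=9\tau^2/(2\gamma^2)$. Hence $\rho$ always exists and satisfies $\mathrm{KL}(\rho\|\mathcal N)\le K$.

Take Talagrand's coupling and put $w=(\omega-g)/\tau$. Then $\mathbb E\|w\|^2\le9/\gamma^2$, and for every $P$,

$$\mathbb E\,\psi(m_P(w))\ge\Pr[m_P(w)\ge1]\ge\rho(E_P)-\varepsilon/4.$$

Lemma 5(i) with $\Lambda=3/\gamma$ has error $12/(\gamma\sqrt r)\le\varepsilon/4$. So some realization of $r$ independent copies of $w$ satisfies (3).

At an $\varepsilon$-mistake, (2) and (3) give $\rho(E_P)<\theta_P-\varepsilon/2$. The next measure $\rho'$ has $\rho'(E_P)\ge\theta_P-\varepsilon/4$, so Pinsker's inequality gives $\mathrm{KL}(\rho'\|\rho)\ge\varepsilon^2/8$. Since $\rho'$ also satisfies the old constraints, the divergence from $\mathcal N$ grows by at least $\varepsilon^2/8$. This happens at most $8K/\varepsilon^2$ times. ∎

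**Theorem 7.** *For every $\beta\in(0,1)$ there is $c>0$ such that the following hold for all $\alpha$ and all $\varepsilon,\gamma\in(0,c]$.*

*(a) If $1\le r\le c/\gamma^2$, then*

$$\exp(cr/\gamma^2)\le M_\varepsilon(r,\gamma)\le2(2e/\varepsilon)^{r/\gamma^2}.$$

*(b) If $r\ge(48/\varepsilon\gamma)^2$, then*

$$c/\gamma^2\le M_\varepsilon(r,\gamma)\le72\ln(16/\varepsilon)/(\varepsilon\gamma)^2.$$

*In particular, for fixed $\varepsilon$ and $\gamma\to0$, the maximum of $M_\varepsilon(r,\gamma)$ over $r$ is $\exp(\Theta(\gamma^{-4}))$, and it is attained at $r=\Theta(\gamma^{-2})$.*

*Proof.* Lemmas 4 and 6 give the upper bounds. The final assertion follows from (a), (b), and the fact that Lemma 4 holds for every $r$. It remains to prove the lower bounds. We take $c\le\min\{\eta,c_1^2,\beta/4\}$ and decrease it as needed.

*Part (a), $r\ge r_0$.* Put $n=\lfloor c_1^2/\gamma^2\rfloor$, so that $n\ge r$. Let $V$ be the set of words over $[q]$ of length less than $n$. For $\ell\in[q]^n$, define $a_\ell(v)$ to be the next letter of $\ell$ if $v$ is a prefix of $\ell$, and $0$ otherwise. Each $a_\ell$ has $n$ nonzero values.

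We claim that every $W$ has loss above $\eta r$ on some pair that is valid for all but at most one of the $a_\ell$. If $W$ is not calibrated, a calibration pair will do. Otherwise take $\hat a$ from Lemma 3. Start at the empty word $v_0$, and form $v_{i+1}$ by appending $\hat a(v_i)$ to $v_i$, as long as $i<n$ and $\hat a(v_i)\ne0$. There are three cases.

1. If $\hat a(v_0)=0$, use $\operatorname{Ban}(v_0,0;v',\hat a(v'))$ for any $v'\ne v_0$. It is valid for every $a_\ell$, because $a_\ell(v_0)\ne0$.
2. If $\hat a(v_i)=0$ for some $1\le i<n$, use $\operatorname{Ban}(v_{i-1},\hat a(v_{i-1});v_i,0)$. It is valid for every $a_\ell$. Indeed, $a_\ell(v_{i-1})=\hat a(v_{i-1})$ makes $v_i$ a prefix of $\ell$, and then $a_\ell(v_i)\ne0$.
3. If the walk reaches $v_n$, use $\operatorname{Ban}(v_{n-1},\hat a(v_{n-1});v_0,\hat a(v_0))$. It is valid for every $a_\ell$ with $\ell\ne v_n$.

Lemma 3(ii) gives the required loss in each case, which proves the claim.

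Present such a pair in each of $q^n-1$ rounds. Every round is an $\varepsilon$-mistake, and there remains an $a_\ell$ for which all the pairs are valid. By (4) the stream is $\gamma$-realizable. Finally, $q^n-1\ge\exp(cr/\gamma^2)$.

*Part (a), $r<r_0$.* Work in dimension $n=\lfloor1/(4\gamma^2)\rfloor$. Let $\Pi$ be the orthogonal projection onto the span of the learner's columns. Since $\operatorname{tr}\Pi\le r$, some $i$ has $\|\Pi e_i\|^2\le r/n$. Put $x=e_i-\Pi e_i$ and present $(x,-x)$ as dissimilar. As $W^Tx=0$, the loss is $\beta r$.

For $u$ uniform on $\{\pm n^{-1/2}\}^n$, Hoeffding's inequality gives $|u\cdot x|\ge1/(2\sqrt n)\ge\gamma$, except with probability $2e^{-n/(8r)}$. So any stream of fewer than $\frac12e^{n/(8r)}$ such pairs is realized by $r$ copies of some $u$. This suffices because $r$ is bounded.

*Part (b).* Let $m=\lceil2/\beta\rceil$, and let $e_0,\dots,e_n$ be orthonormal. In round $i$ consider the pairs

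$$\big(e_i-(b-\tfrac12)e_0,\ \ e_i-(b+\tfrac12)e_0\big),\qquad b\in[m].$$

The sign of $w\cdot(e_i-\lambda e_0)$ is monotone in $\lambda$, so each column separates at most one of these pairs. Some choice $b=b_i$, labelled dissimilar, therefore has loss at least $\beta r/2$. The vector $u=e_0+\sum_ib_ie_i$ separates all $n$ chosen pairs. After normalizing $u$ and the points, its margin is at least $1/(2m(m+2)\sqrt{n+1})$. We may thus take $n\ge c/\gamma^2$. ∎

**Remark.** Part (a) extends to randomized learners, provided that the stream may depend on the current $W^t$. The adversary chooses its pairs without looking at the target. A uniformly random $a_\ell$, fixed in advance, therefore survives $T$ rounds with probability at least $1-T/q^n$. The case $r<r_0$ is handled in the same way.

### 5.2 Time Complexity in Batch Mode

The peak also appears when all examples are given at once. In the *batch problem* we receive $r$, $\gamma$ and a $\gamma$-realizable set of $N$ examples. We must find an $r$-column matrix with loss at most $\varepsilon r$ on each example. We fix rational $\beta$ and $\varepsilon\in(0,c]$, and omit factors polynomial in $r$ and the input size.

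**Theorem 8.** *The batch problem can be solved in time $2^{O(r/\gamma^2)}$ for every $r$, and in expected time $2^{O(1/\gamma^2)}$ when $r\ge(48/\varepsilon\gamma)^2$. Hence expected time $2^{O(\gamma^{-4})}$ always suffices. Under the randomized ETH, time $2^{o(\gamma^{-4})}$ does not suffice, and the hard instances have $r=\Theta(\gamma^{-2})$.*

*Proof.* For the first bound, feed Algorithm 1 a violated example until none is left, and apply Lemma 4.

For long codes, put $r_*=\lceil(48/\varepsilon\gamma)^2\rceil$. Given a distribution $\mathcal D$ on the examples, draw $r_*$ of them. For each of the $4^{r_*}$ ways of attaching signs to their points, run the following procedure. Start at $w=0$, and repeatedly add to $w$ a signed point $z$ with $w\cdot z<1$. Stop when no such point remains or after $\lfloor3/\gamma^2\rfloor$ additions. Each addition increases $\|w\|^2$ by at most $3$, so every output has norm at most $3/\gamma$.

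If the signs are those of a target column $u_k$, then $L$ additions give $L\gamma\le\sqrt{3L}$. That run therefore ends with $w\cdot z\ge1$ for all signed points. Averaging over $k$ shows that some output has a sample mean of $\psi(m_P(w))$ at least as large as the sample mean of $\theta_P$. Return such an output. By Lemma 5(ii),

$$\mathbb E_w\,\mathbb E_{P\sim\mathcal D}\big[\theta_P-\psi(m_P(w))\big]\le\varepsilon/4.$$

Run multiplicative weights [19] on the $N$ examples, with gains $\theta_P-\psi(m_P(w))\in[-1,1]$, calling this procedure in each round. After $O(\varepsilon^{-2}\log 2N)$ rounds the average regret is at most $\varepsilon/4$. Form $W$ from $r$ independent uniform draws among the returned vectors. Lemma 5(i) gives

$$\mathbb E\max_P\big[\theta_P-F_P(W)\big]\le3\varepsilon/4.$$

This maximum is at least $-1$, so Markov's inequality shows that it is at most $\varepsilon$ with probability at least $\varepsilon/8$. In that event $W$ is a solution, by (2). Repeat until a solution is found.

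For the lower bound, recall that the randomized ETH excludes $2^{o(m)}$-time algorithms for 3-colouring graphs with $m$ vertices [20]. Given such a graph, choose a perfect square $n=r=\Theta(\sqrt m)$ with $r\ge r_0$ and $n\lfloor\log_3q\rfloor\ge m$. Split the vertices into $n$ groups of size at most $\log_3q$, and let $V$ be the set of groups. For each group, map the symbols $0,\dots,q$ onto its 3-colourings.

The instance contains all calibration pairs. It also contains $\operatorname{Ban}(v,\sigma;v',\sigma')$ whenever these symbols produce a monochromatic edge within the union of the two groups. It has rational coordinates and can be listed in time $2^{O(n)}$.

If the graph is 3-colourable, Lemma 3(i) and (4) show that the instance is realizable with $\gamma=c_1/\sqrt n$. Conversely, any solution $W$ is calibrated, and Lemma 3(ii) shows that $\hat a$ encodes a proper colouring. Since $\gamma^{-4}=\Theta(m)$, running a $2^{o(\gamma^{-4})}$-time algorithm with a time limit and checking its output would contradict the hypothesis. ∎

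## 6 Multiple Models

The multi-model method of [1] keeps $T$ hash functions. A similar pair needs to be accepted by only one of them, whereas a dissimilar pair must be rejected by all. Accordingly, a dissimilar pair counts as an $\varepsilon$-mistake if some model has loss above $\varepsilon r$ on it.

**Theorem 9.** *Under the assumptions of Theorem 7(a), every deterministic learner with $T$ models of $r$ bits can be forced to make $\exp(cr/\gamma^2)$ $\varepsilon$-mistakes on a $\gamma$-realizable stream. This holds for every $T$.*

*Proof.* The streams in Theorem 7 contain only dissimilar pairs. Apply that theorem to the learner's first model. ∎

Lengthening a single code does help. The proof of Lemma 6 uses only the *fraction* of target columns that agree with each label. A target of any length can therefore be learned with $O(1/\gamma^2)$ $\varepsilon$-mistakes by one code of $\lceil(48/\varepsilon\gamma)^2\rceil$ bits, keeping the ratios $\alpha/r$ and $\beta$.

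## 7 Conclusion & Discussion

The difficulty of online hashing is not monotone in the code length. The optimal number of $\varepsilon$-mistakes grows as $\exp(\Theta(r/\gamma^2))$, reaches $\exp(\Theta(\gamma^{-4}))$, and falls to $\Theta(1/\gamma^2)$ after a further constant factor in $r$. Below the critical length, the stream can force the learner to commit to one candidate at a time. Above it, one hash function can represent a whole distribution over candidates.

These are worst-case results, and their constants are far from practical. Algorithm 2 is not claimed to be efficient. The online lower bound does not cover randomized learners on streams fixed in advance. It remains open whether the transition occurs at a single value of $r\gamma^2$, and whether the exponent $r/\gamma^2$ persists for large $\varepsilon$.
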